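\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\T}{\mathsf{T}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\dsdat}{dSDA$_{\rm t}$}
\DeclareMathOperator{\diag}{diag}

\title{A Short Convergence Proof for the Decoupled Doubling Algorithm\\
with Small Truncation Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guo, Chu, Liang and Lin introduced a decoupled structure-preserving doubling
algorithm with truncation (\dsdat) for continuous-time algebraic Riccati
equations. We give a short proof of their convergence theorem, in their setting
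of stabilizable and detectable problems and exact arithmetic. If a weighted sum
of the truncation errors is below an explicit threshold, then the iterates after
the last truncation converge quadratically, and their limits differ from the
solutions of the equation and its dual by at most that sum. If the errors are
below a second threshold, the limits are exactly those solutions. The proof
consists of one Lipschitz estimate and one induction. It uses no perturbation
theory for Riccati equations, and its constants do not depend on the number of
truncations.
\end{abstract}

\noindent\textbf{Key words.} algebraic Riccati equation, doubling algorithm,
truncation, error analysis

\smallskip
\noindent\textbf{AMS subject classifications.} 15A24, 65F45, 65H10

\section{Introduction}
Given $A\in\RR^{n\times n}$, $B\in\RR^{n\times m}$ and $C\in\RR^{l\times n}$,
put $G=BB^{\T}$ and $H=C^{\T}C$. We study the continuous-time algebraic Riccati
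equation (CARE) and its dual,
\begin{equation}\label{eq:care}
A^{\T}X+XA-XGX+H=0,\qquad AY+YA^{\T}-YHY+G=0.
\end{equation}
A positive definite control weight can be absorbed into $B$. Throughout, $(A,B)$
is stabilizable and $(A,C)$ is detectable. Then \eqref{eq:care} has unique
solutions $X,Y\ge0$, and $A-GX$ and $A^{\T}-HY$ are stable, that is, their
eigenvalues have negative real parts \cite{LR}. This is the only result on
Riccati equations that we use without proof.

The structure-preserving doubling algorithm (SDA) goes back to Anderson
\cite{And}. It was developed for CAREs by Chu, Fan and Lin \cite{CFL}, and
analyzed by Lin and Xu \cite{LX}; see \cite{Pol} for a survey. For large
problems the iterates must be truncated to low rank. Algorithms of this kind
appear in \cite{CW,LCKL,LCLW}, where one of the iterates is applied recursively.
Guo, Chu, Liang and Lin removed that recursion with a decoupled form of the SDA,
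the dSDA \cite{GCLL1}, and added truncation to obtain the \dsdat\ \cite{GCLL2}.

Let $G_k^{(j)}$ and $H_k^{(j)}$ be the iterates after $k$ doubling steps, the
first $j$ of which are followed by truncation. The main theorem of
\cite{GCLL2}, Theorem~4.3, asserts that for small enough truncation errors
$H_k^{(j)}\to X$ and $G_k^{(j)}\to Y$ quadratically as $k\to\infty$. The
discussion preceding it shows that this is meant up to an error controlled by the
truncations. We prove both that statement and the literal one.

The proof in \cite{GCLL2} attaches a discrete-time Riccati equation to each
truncation and compares consecutive equations by Sun's perturbation theorem
\cite{Sun}. The changes in the coefficients are estimated through a chain of QR
factorizations and singular value decompositions, in two appendices. We know of
no other proof for the \dsdat. Here we compare the truncated iterates directly
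with the untruncated iterates $A_k,G_k,H_k$. The $k$th doubling step enlarges a
small difference by a factor of at most $(1+\beta\|A_k\|)^2$, where $\beta$ is a
constant, and these factors have a finite product.

Several ingredients are known. Following truncation errors through the doubling
recursion is the approach of \cite{CW,LCKL}, which are the closest works in
method. They treat a different truncation and, to our knowledge, work to first
order. Doubling as a composition of two steps is classical \cite{And,Red}, and
the block formula \eqref{eq:doubling} is the symmetric counterpart of one used
for M-matrix equations \cite{NP}. Lemma~\ref{lm:dsda} is due to \cite{GCLL1},
and its interpretation by a linear system is close to that of Guo and Liang
\cite{GL}. Lemma~\ref{lm:exact} is the convergence result of \cite{CFL,LX}. We
include short proofs of both.

\subsection*{Main Contributions}
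\begin{enumerate}[(1)]
\item In a suitable norm, the doubling map satisfies a local Lipschitz estimate
with no higher-order remainder, whose constant involves only the untruncated
iterate (Lemma~\ref{lm:step}). One induction then gives the convergence theorem
for small truncation errors (Theorem~\ref{thm:main}). No solvability assumption
on the perturbed equations is needed.
\item We write the truncation as multiplication by two orthogonal projectors.
Its error is then bounded in a few lines (Lemma~\ref{lm:trunc}), which replace
the appendices of \cite{GCLL2} in the analysis. This also gives a sufficient
condition on the tolerances that involves no truncated iterate
(Corollary~\ref{cor:tol}).
\end{enumerate}

\subsection*{Organization}
Section~\ref{sec:prelim} treats the SDA and the dSDA, and
Section~\ref{sec:trunc} describes the truncation. The convergence theorem is
proved in Section~\ref{sec:error}. Section~\ref{sec:example} shows by example
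that its two readings differ, and Section~\ref{sec:concl} concludes.

\subsection*{Notations}
We write $\|\cdot\|$ for the $2$-norm, $\oplus$ for the direct sum, and $M\ge0$
when $M$ is symmetric positive semi-definite. A symmetric matrix $Z$ of order
$2n$ is split as
\[
Z=\begin{bmatrix}H_Z&A_Z^{\T}\\A_Z&-G_Z\end{bmatrix}=D+E,\qquad
D=H_Z\oplus(-G_Z),\qquad E=\begin{bmatrix}0&A_Z^{\T}\\A_Z&0\end{bmatrix}.
\]
It is \emph{admissible} if $G_Z,H_Z\ge0$. Indices and primes on $Z$ pass to its
parts, so $Z_k$ has parts $A_k,G_k,H_k,D_k,E_k$. We use the norm
\[
|Z|:=\|D\|+\|E\|=\max\{\|G_Z\|,\|H_Z\|\}+\|A_Z\|,
\]
which satisfies $|Z|\le2\|Z\|$. Finally,
\[
J:=\begin{bmatrix}0&I\\I&0\end{bmatrix},\qquad
\mu:=\max\{\|X\|,\|Y\|\},\qquad \beta:=2\mu+6.
\]

\section{Preliminaries}\label{sec:prelim}
We regard $Z$ as one step of a state--costate system. For $x,p,x',p'\in\RR^n$,
\begin{equation}\label{eq:step}
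(x,p)\xrightarrow{Z}(x',p')\qquad\text{means}\qquad
x'=A_Zx-G_Zp',\quad p=H_Zx+A_Z^{\T}p'.
\end{equation}
Since $x$ and $p'$ are arbitrary, this relation determines $Z$.

\begin{lemma}\label{lm:double}
If $Z$ is admissible, then $J-D$ is nonsingular and
$\|(J-D)^{-1}\|\le2+\|D\|$. The relation \eqref{eq:step} for
\begin{equation}\label{eq:doubling}
\DD(Z):=D+E(J-D)^{-1}E
\end{equation}
is the composition of two steps of $Z$.
\end{lemma}
\begin{proof}
Let $v=\left[\begin{smallmatrix}x\\p\end{smallmatrix}\right]$ and $w=(J-D)v$.
Then
\[
\|Dv\|^2\le\|D\|\,(x^{\T}H_Zx+p^{\T}G_Zp)
=\|D\|\,[-x^{\T},\,p^{\T}]\,w\le\|D\|\|v\|\|w\|.
\]
Hence $\|v\|=\|w+Dv\|\le\|w\|+\frac12(\|v\|+\|D\|\|w\|)$, so
$\|v\|\le(2+\|D\|)\|w\|$. Next, the four equations in
$(x_0,p_0)\xrightarrow{Z}(x_1,p_1)\xrightarrow{Z}(x_2,p_2)$ can be grouped as
\[
(J-D)\begin{bmatrix}x_1\\p_1\end{bmatrix}=E\begin{bmatrix}x_0\\p_2\end{bmatrix},
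\qquad
\begin{bmatrix}p_0\\x_2\end{bmatrix}
=D\begin{bmatrix}x_0\\p_2\end{bmatrix}+E\begin{bmatrix}x_1\\p_1\end{bmatrix}.
\]
Eliminating $(x_1,p_1)$ gives \eqref{eq:doubling}.
\end{proof}

Written in blocks, $Z_{k+1}=\DD(Z_k)$ is the usual SDA:
\begin{equation}\label{eq:sda}
\begin{gathered}
A_{k+1}=A_k(I+G_kH_k)^{-1}A_k,\qquad
G_{k+1}=G_k+A_k(I+G_kH_k)^{-1}G_kA_k^{\T},\\
H_{k+1}=H_k+A_k^{\T}H_k(I+G_kH_k)^{-1}A_k.
\end{gathered}
\end{equation}
As $H_k(I+G_kH_k)^{-1}=H_k^{1/2}(I+H_k^{1/2}G_kH_k^{1/2})^{-1}H_k^{1/2}\ge0$, we
have $H_{k+1}\ge H_k$, and likewise $G_{k+1}\ge G_k$.

The dSDA works with quadruples $q=(F,U,V,W)$ of matrices of compatible sizes.
Such a quadruple represents the admissible matrix $Z=Z(q)$ given by
\begin{equation}\label{eq:decoupled}
\begin{gathered}
A_Z=F-U(I+WW^{\T})^{-1}WV^{\T},\\
G_Z=U(I+WW^{\T})^{-1}U^{\T},\qquad H_Z=V(I+W^{\T}W)^{-1}V^{\T}.
\end{gathered}
\end{equation}
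For this $Z$, the relation \eqref{eq:step} holds if and only if there are
vectors $u,y$ with
\begin{equation}\label{eq:system}
\begin{aligned}
x'&=Fx+Uu,&\qquad p&=F^{\T}p'+Vy,\\
y&=V^{\T}x+W^{\T}u,& -u&=U^{\T}p'+Wy.
\end{aligned}
\end{equation}
Indeed, the second line has the unique solution
$u=-(I+WW^{\T})^{-1}(U^{\T}p'+WV^{\T}x)$,
$y=(I+W^{\T}W)^{-1}(V^{\T}x-W^{\T}U^{\T}p')$, which turns the first line into
\eqref{eq:step}.

\begin{lemma}[dSDA]\label{lm:dsda}
We have $\DD(Z(q))=Z(q^+)$, where
\begin{equation}\label{eq:qplus}
q^+:=\left(F^2,\ [U,\,FU],\ [V,\,F^{\T}V],\
\begin{bmatrix}0&W\\W&U^{\T}V\end{bmatrix}\right).
\end{equation}
\end{lemma}
\begin{proof}
Given $x_0$ and $p_2$, take two consecutive steps of $Z(q)$ as in
Lemma~\ref{lm:double}, with auxiliary vectors $u_0,y_0$ and $u_1,y_1$.
Substituting $x_1=Fx_0+Uu_0$ and $p_1=F^{\T}p_2+Vy_1$ into the other six
equations gives
\begin{align*}
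x_2&=F^2x_0+Uu_1+FUu_0,& p_0&=(F^2)^{\T}p_2+Vy_0+F^{\T}Vy_1,\\
y_0&=V^{\T}x_0+W^{\T}u_0,& -u_1&=U^{\T}p_2+Wy_1,\\
y_1&=V^{\T}Fx_0+W^{\T}u_1+V^{\T}Uu_0,& -u_0&=U^{\T}F^{\T}p_2+Wy_0+U^{\T}Vy_1.
\end{align*}
This is \eqref{eq:system} for $q^+$, with
$u=\left[\begin{smallmatrix}u_1\\u_0\end{smallmatrix}\right]$ and
$y=\left[\begin{smallmatrix}y_0\\y_1\end{smallmatrix}\right]$.
\end{proof}

Fix $\gamma>0$ such that $A_\gamma:=A-\gamma I$ is nonsingular. The dSDA for
\eqref{eq:care} starts from
\[
q_0=(F_0,U_0,V_0,W_0):=\bigl(I+2\gamma A_\gamma^{-1},\
\sqrt{2\gamma}\,A_\gamma^{-1}B,\ \sqrt{2\gamma}\,A_\gamma^{-\T}C^{\T},\
B^{\T}A_\gamma^{-\T}C^{\T}\bigr)
\]
and sets $q_{k+1}:=q_k^+$ and $Z_k:=Z(q_k)$. The matrices
\[
R:=(A-GX+\gamma I)(A-GX-\gamma I)^{-1},\qquad
S:=(A^{\T}-HY+\gamma I)(A^{\T}-HY-\gamma I)^{-1}
\]
are Cayley transforms of stable matrices, so their spectral radii are less than
one.

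\begin{lemma}\label{lm:exact}
For all $k\ge0$ we have $\|D_k\|\le\mu$, $\|A_k\|\le(1+\mu^2)\|R^{2^k}\|$, and
\[
\|X-H_k\|\le(\mu+\mu^3)\|R^{2^k}\|^2,\qquad
\|Y-G_k\|\le(\mu+\mu^3)\|S^{2^k}\|^2.
\]
\end{lemma}
\begin{proof}
Given $x$, let $\xi=(A-GX-\gamma I)^{-1}x$, and set
\[
x'=Rx,\quad p=Xx,\quad p'=Xx',\quad
u=\sqrt{2\gamma}\,B^{\T}X\xi,\quad y=\sqrt{2\gamma}\,C\xi.
\]
Then $A_\gamma\xi=x+GX\xi$, and the CARE gives $-A_\gamma^{\T}X\xi=p'+H\xi$.
Therefore
\[
x'-x=2\gamma\xi=2\gamma A_\gamma^{-1}x+U_0u,\qquad
p-p'=-2\gamma X\xi=2\gamma A_\gamma^{-\T}p'+V_0y.
\]
These identities are the first line of \eqref{eq:system} for $q_0$. Multiplying
them by $C/\sqrt{2\gamma}$ and $B^{\T}/\sqrt{2\gamma}$, respectively, gives the
second line. So $(x,Xx)\xrightarrow{Z_0}(Rx,XRx)$ for every $x$. By
Lemmas~\ref{lm:double} and~\ref{lm:dsda},
$(x,Xx)\xrightarrow{Z_k}(R^{2^k}x,XR^{2^k}x)$, which means that
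\begin{equation}\label{eq:identities}
A_k=(I+G_kX)R^{2^k},\qquad
X-H_k=A_k^{\T}XR^{2^k}=(R^{2^k})^{\T}(X+XG_kX)R^{2^k}.
\end{equation}
In particular $0\le H_k\le X$. Replacing $(A,B,C)$ by $(A^{\T},C^{\T},B^{\T})$
turns each quadruple into $(F^{\T},V,U,W^{\T})$, and so exchanges $G_k$ with
$H_k$, $X$ with $Y$, and $R$ with $S$. Hence $0\le G_k\le Y$, and all the bounds
follow from \eqref{eq:identities} and its dual.
\end{proof}

\section{Truncation}\label{sec:trunc}

\subsection{Algorithm \dsdat}
Let $Z=Z(q)$ and let $\varepsilon\ge0$ be a tolerance. Let $P$ and $Q$ be the
orthogonal projectors onto spans of leading eigenvectors of $G_Z$ and $H_Z$,
respectively, with enough eigenvectors kept that
\begin{equation}\label{eq:tol}
\|(I-P)G_Z\|\le\varepsilon^2\|G_Z\|,\qquad
\|(I-Q)H_Z\|\le\varepsilon^2\|H_Z\|.
\end{equation}
The \emph{truncation} of $q=(F,U,V,W)$ is
\[
\widetilde q:=(F,\,PU,\,QV,\,W).
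\]
Put $q_k^{(0)}:=q_k$. For $j\ge1$, let $q_j^{(j)}$ be the truncation of
$q_j^{(j-1)}$ with tolerance $\varepsilon_j$, and let
$q_{k+1}^{(j)}:=(q_k^{(j)})^+$ for $k\ge j$. The iterates of the \dsdat\ are the
blocks $A_k^{(j)},G_k^{(j)},H_k^{(j)}$ of the admissible matrices
$Z_k^{(j)}:=Z(q_k^{(j)})$. The $s$th \emph{truncation error} is
\[
\delta_s:=|Z_s^{(s)}-Z_s^{(s-1)}|.
\]

These are the iterates of \cite[Section~3.1]{GCLL2}. In the notation used there,
the quadruple $q_{j+1}^{(j)}$ has $F=\widetilde A_\gamma^{2^{j+1}}$,
$W=Y_{j+1}^{(j)}$ and $U=\sqrt{2\gamma}\,\widehat{\mathcal Q}_{j+1}^UM_j^G$,
where $\widehat{\mathcal Q}_{j+1}^U$ has orthonormal columns. The eigenvectors
kept are the columns of $\widehat{\mathcal Q}_{j+1}^U\Theta_{1,j+1}^G$. The
truncation there keeps $F$ and $W$ and replaces $M_j^G$ by
$\Theta_{1,j+1}^G(\Theta_{1,j+1}^G)^{\T}M_j^G$, so it replaces $U$ by $PU$. The
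factor $V$ and the first truncation are handled in the same way. The tolerance
is applied there to singular values of factors of $G_Z$ and $H_Z$, which
accounts for the squares in \eqref{eq:tol}. The factorizations in \cite{GCLL2}
make the iterates cheap to compute, but our analysis does not need them.

\subsection{Size of the Truncation Error}
Define
\[
\omega_s:=\|W_0\|+\|U_0\|\|V_0\|\sum_{r=0}^{s-1}\prod_{i=0}^{r-1}
\bigl(1+\|F_0^{2^i}\|^2\bigr).
\]

\begin{lemma}\label{lm:trunc}
For all $s\ge1$ we have
$\delta_s\le\varepsilon_s(\varepsilon_s+2\omega_s)\|D_s^{(s-1)}\|$.
\end{lemma}
\begin{proof}
Write $q_s^{(s-1)}=(F,U,V,W)$, $Z=Z_s^{(s-1)}$ and $\varepsilon=\varepsilon_s$.
With $L=U(I+WW^{\T})^{-1/2}$ and $N=V(I+W^{\T}W)^{-1/2}$, formula
\eqref{eq:decoupled} becomes
\[
G_Z=LL^{\T},\qquad H_Z=NN^{\T},\qquad A_Z=F-LWN^{\T}.
\]
Truncation replaces $L,N$ by $PL,QN$. It lowers $G_Z$ and $H_Z$ by $(I-P)G_Z$
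and $(I-Q)H_Z$, of norm at most $\varepsilon^2\|D\|$. By \eqref{eq:tol},
$\|L-PL\|\le\varepsilon\|L\|$ and $\|N-QN\|\le\varepsilon\|N\|$. So $A_Z$
changes by at most $2\varepsilon\|L\|\|W\|\|N\|\le2\varepsilon\|W\|\|D\|$.

It remains to see that $\|W\|\le\omega_s$. A step \eqref{eq:qplus} adds at most
$\|U\|\|V\|$ to $\|W\|$, and multiplies $\|U\|\|V\|$ by at most $1+\|F\|^2$. A
truncation increases neither quantity.
\end{proof}

\section{Error Analysis for \dsdat}\label{sec:error}
The term $E(J-D)^{-1}E$ in \eqref{eq:doubling} is quadratic in $E$. This gives
both the quadratic convergence and the control of errors.

\begin{lemma}\label{lm:step}
Let $Z$ and $Z'$ be admissible, with $\|D\|\le\mu$ and $|Z'-Z|\le1/\beta$. Then
\begin{align}
|\DD(Z')-D'|&\le\beta\|E'\|^2,\label{eq:quad}\\
|\DD(Z')-\DD(Z)|&\le(1+\beta\|E\|)^2\,|Z'-Z|.\label{eq:lip}
\end{align}
\end{lemma}
\begin{proof}
Since $\|D'\|\le\mu+1$, Lemma~\ref{lm:double} shows that $M=(J-D)^{-1}$ and
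$M'=(J-D')^{-1}$ have norm at most $\beta/2$. Together with
$|\cdot|\le2\|\cdot\|$, this gives \eqref{eq:quad}. Put $a=\|E\|$,
$d=\|D'-D\|$ and $e=\|E'-E\|$. From
\[
E'M'E'-EME=(E'-E)M'E'+EM'(E'-E)+EM'(D'-D)ME
\]
and $\beta e\le1$, we obtain
\[
|\DD(Z')-\DD(Z)|\le d+\beta e(2a+e)+\tfrac12\beta^2a^2d
\le\bigl(1+\tfrac12\beta^2a^2\bigr)d+(1+2\beta a)e.
\]
The right side is at most $(1+\beta a)^2(d+e)$.
\end{proof}

By Lemma~\ref{lm:exact}, $\sum_k\|A_k\|<\infty$. We can therefore define
\[
\Lambda_s:=\prod_{k=s}^{\infty}(1+\beta\|A_k\|)^2,\qquad
\tau_j:=\sum_{s=1}^{j}\Lambda_s\delta_s.
\]
The weights $\Lambda_s$ depend only on $A,B,C$ and $\gamma$, and they decrease
to $1$.

\begin{theorem}\label{thm:main}
Let $(A,B)$ be stabilizable, $(A,C)$ detectable, $\gamma>0$ not an eigenvalue of
$A$, and $j\ge0$.
\begin{enumerate}[\upshape(i)]
\item If $\tau_j<1/\beta$, then for all $k\ge j$ we have
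$|Z_k^{(j)}-Z_k|\le\tau_j$ and
\[
\|H_k^{(j)}-X\|\le\tau_j+(\mu+\mu^3)\|R^{2^k}\|^2,\qquad
\|G_k^{(j)}-Y\|\le\tau_j+(\mu+\mu^3)\|S^{2^k}\|^2.
\]
\item If $\tau_j<1/\beta$, then $A_k^{(j)}\to0$, $H_k^{(j)}\to X^{(j)}$ and
$G_k^{(j)}\to Y^{(j)}$ as $k\to\infty$, where $\|X^{(j)}-X\|\le\tau_j$ and
$\|Y^{(j)}-Y\|\le\tau_j$. The convergence is quadratic: the error
\[
e_k:=\|A_k^{(j)}\|+\max\{\|H_k^{(j)}-X^{(j)}\|,\,\|G_k^{(j)}-Y^{(j)}\|\}
\]
satisfies $e_{k+1}\le2\beta e_k^2$ for all large $k$.
\item There is $\lambda>0$, depending only on $A,B,C$ and $\gamma$, with the
following property. If $\delta_s<\lambda$ for $1\le s\le j$, then $\tau_j=0$,
so $H_k^{(j)}$ and $G_k^{(j)}$ converge quadratically to $X$ and $Y$ themselves.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $Z_k':=Z_k^{(\min\{j,k\})}$, and set $\delta_s:=0$ for $s>j$ in this
proof. By Lemma~\ref{lm:dsda}, $Z_{k+1}=\DD(Z_k)$ and
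$|Z_{k+1}'-\DD(Z_k')|=\delta_{k+1}$. We claim that
\begin{equation}\label{eq:induction}
\Lambda_k|Z_k'-Z_k|\le\sum_{s=1}^k\Lambda_s\delta_s\qquad(k\ge0).
\end{equation}
Both sides vanish for $k=0$. If \eqref{eq:induction} holds for $k$, then
$|Z_k'-Z_k|\le\tau_j<1/\beta$. Also $\|D_k\|\le\mu$, so \eqref{eq:lip} gives
\[
|Z_{k+1}'-Z_{k+1}|\le(1+\beta\|A_k\|)^2|Z_k'-Z_k|+\delta_{k+1}.
\]
Multiplying by $\Lambda_{k+1}$ proves \eqref{eq:induction} for $k+1$. Thus
$|Z_k'-Z_k|\le\tau_j$ for all $k$, and Lemma~\ref{lm:exact} gives the other two
bounds.

(ii) Put $a_k:=\|A_k'\|$. Since $a_k\le\|A_k\|+\tau_j$ and $A_k\to0$, there is
$k_0\ge j$ with $\beta a_{k_0}<1$. For $k\ge k_0$ we have $Z_{k+1}'=\DD(Z_k')$,
so \eqref{eq:quad} reads
\[
a_{k+1}+\|D_{k+1}'-D_k'\|\le\beta a_k^2.
\]
Hence $\beta a_k\le(\beta a_{k_0})^{2^{k-k_0}}\to0$, and
$\|D_{k+1}'-D_k'\|\le a_k-a_{k+1}$. By telescoping, $D_k'$ converges to a matrix
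$X^{(j)}\oplus(-Y^{(j)})$ and lies within $a_k$ of it. So $a_k\le e_k\le2a_k$,
and $e_{k+1}\le2\beta a_k^2\le2\beta e_k^2$. Letting $k\to\infty$ in (i) bounds
the errors of the limits.

(iii) The sequences $G_k$ and $H_k$ are nondecreasing, and hence so is the $i$th
largest eigenvalue of each, for every $i$. Each of these $2n$ sequences of
eigenvalues is either identically zero or has a least positive term. So the
positive eigenvalues of all the $G_k$ and $H_k$ have a lower bound $\lambda>0$.
Suppose that $q_s^{(s-1)}=q_s$, as is true for $s=1$. The eigenvalues discarded
at step $s$ are at most $\delta_s<\lambda$, so they are zero. By
\eqref{eq:decoupled}, the factors $U$ and $V$ of $q_s$ have the same ranges as
$G_s$ and $H_s$. Thus $PU=U$ and $QV=V$, so $q_s^{(s)}=q_s$ and $\delta_s=0$.
Induction on $s$ gives $\tau_j=0$.
\end{proof}

Parts (i) and (ii) are \cite[Theorem~4.3]{GCLL2} in its intended sense, and part
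(iii) is its literal statement. The case $k=j$ of (i) covers the iterates that
the algorithm actually computes. The hypothesis of (i) and (ii) can be secured
in advance by the choice of tolerances.

\begin{corollary}\label{cor:tol}
Let $\bar\tau_j:=(\mu+1)\sum_{s=1}^j\Lambda_s\varepsilon_s
(\varepsilon_s+2\omega_s)$. If $\bar\tau_j<1/\beta$, then
$\tau_j\le\bar\tau_j$, so parts {\upshape(i)} and {\upshape(ii)} of
Theorem~\ref{thm:main} apply.
\end{corollary}
\begin{proof}
We have $\tau_0=\bar\tau_0=0$. If $s\le j$ and $\tau_{s-1}\le\bar\tau_{s-1}$,
then Theorem~\ref{thm:main}(i) gives $\|D_s^{(s-1)}\|\le\mu+1$.
Lemma~\ref{lm:trunc} then gives $\tau_s\le\bar\tau_s$.
\end{proof}

If $A$ is stable, then $F_0$ has spectral radius less than one and
$\omega_s=O(s)$. Otherwise $\omega_s$ can grow rapidly, and the corollary asks
for correspondingly smaller tolerances.

\begin{remark}
The weights $\Lambda_s$ can be pessimistic. The first-order estimate in
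\cite[Section~4]{GCLL2}, which has condition numbers as coefficients, was not
needed above, but it can be recovered as follows.

For $\Phi\ge0$ let $f_Z(\Phi):=H_Z+A_Z^{\T}\Phi(I+G_Z\Phi)^{-1}A_Z$. A step
\eqref{eq:step} with $p'=\Phi x'$ has $x'=(I+G_Z\Phi)^{-1}A_Zx$ and
$p=f_Z(\Phi)x$. So $f_{\DD(Z)}=f_Z\circ f_Z$ by Lemma~\ref{lm:double}. Take
$Z=Z_k^{(j)}$ with $\tau_j<1/\beta$, and write $\widehat X=X^{(j)}$. By
Theorem~\ref{thm:main}(ii), the $2^i$-fold iterate of $f_Z$ tends to
$\widehat X$ at every $\Phi\ge0$. The choices $\Phi=0$ and $\Phi=f_Z(0)$ show
that $f_Z(\widehat X)=\widehat X$. Hence \eqref{eq:identities} holds for the
iterates of $Z$, with $\widehat X$ and $A_c:=(I+G_Z\widehat X)^{-1}A_Z$ in place
of $X$ and $R$. In particular $A_c^{2^i}\to0$, so
$\Phi\mapsto\Phi-A_c^{\T}\Phi A_c$ is invertible.

The comparison in (i) and (ii) needs only a convergent reference sequence with
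summable $\|A_k\|$, with $\mu$ a bound for $\|D_k\|$. It therefore applies to
the iterates of $Z$. Thus a perturbation of $Z$ of size $\delta\to0$ that keeps
$Z$ admissible changes $\widehat X$ by $\Delta X=O(\delta)$. Subtracting the two
fixed-point equations gives
\[
\Delta X-A_c^{\T}\Delta X\,A_c=\Delta H+A_c^{\T}\widehat X\Delta A
+\Delta A^{\T}\widehat XA_c-A_c^{\T}\widehat X\Delta G\,\widehat XA_c+O(\delta^2).
\]
Solving for $\Delta X$ and taking norms gives the term that each truncation
contributes in \cite{GCLL2}.
\end{remark}

\section{An Example}\label{sec:example}
In part (iii) of Theorem~\ref{thm:main} only zero eigenvalues are discarded.
Parts (i) and (ii) also cover truncations that lose information, and then the
limit need not be $X$.

\begin{example}
Take $A=-I_2$, $B=C=\diag(1,t)$ with $0<t<1/2$, and $\gamma=1$. Then $F_0=0$ and
\[
X=Y=\diag\Bigl(\sqrt2-1,\ \frac{t^2}{1+\sqrt{1+t^4}}\Bigr),\qquad
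G_1=H_1=\diag\Bigl(\frac{12}{29},\ h\Bigr),
\]
where $0<h\le t^2/2$ because $H_0\le H_1\le X$. With $\varepsilon_1=2t$,
condition \eqref{eq:tol} holds for $P=Q=\diag(1,0)$. Since $F_0=0$, the second
rows of $U$ and $V$ stay zero after this truncation. So the $(2,2)$ entry of
$H_k^{(1)}$ is zero for every $k\ge1$, while that of $X$ is positive.

Here $\mu=\sqrt2-1$, $\|R\|\le3-2\sqrt2$ and $\omega_1=1$ for every $t$. Hence
$\beta$ is constant and $\Lambda_1$ is bounded as $t\to0$.
Corollary~\ref{cor:tol} applies for small $t$ and gives $\tau_1=O(t)$, yet
$X^{(1)}\ne X$.
\end{example}

\section{Conclusions}\label{sec:concl}
For stabilizable and detectable CAREs, the convergence theorem for the \dsdat\
follows from the formula $\DD(Z)=D+E(J-D)^{-1}E$. Along the untruncated
iteration, the local Lipschitz constants of $\DD$ have a finite product. Small
truncation errors therefore accumulate with bounded weights, and quadratic
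convergence resumes after the last truncation. The analysis is in exact
arithmetic and does not address rounding errors in the factorizations that
implement the algorithm.

\begin{thebibliography}{99}
\bibitem{And} B.~D.~O. Anderson, \emph{Second-order convergent algorithms for
the steady-state Riccati equation}, Internat. J. Control, 28 (1978),
pp.~295--306.

\bibitem{CFL} E.~K.-W. Chu, H.-Y. Fan, and W.-W. Lin, \emph{A
structure-preserving doubling algorithm for continuous-time algebraic Riccati
equations}, Linear Algebra Appl., 396 (2005), pp.~55--80.

\bibitem{CW} E.~K.-W. Chu and P.~C.-Y. Weng, \emph{Large-scale discrete-time
algebraic Riccati equations---doubling algorithm and error analysis},
J. Comput. Appl. Math., 277 (2015), pp.~115--126.

\bibitem{GCLL1} Z.-C. Guo, E.~K.-W. Chu, X.~Liang, and W.-W. Lin, \emph{A
decoupled form of the structure-preserving doubling algorithm with low-rank
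structures}, arXiv:2005.08288, 2020.

\bibitem{GCLL2} Z.-C. Guo, E.~K.-W. Chu, X.~Liang, and W.-W. Lin,
\emph{Decoupled structure-preserving doubling algorithm with truncation for
large-scale algebraic Riccati equations}, arXiv:2011.01494, 2020.

\bibitem{GL} Z.-C. Guo and X.~Liang, \emph{The intrinsic Toeplitz structure and
its applications in algebraic Riccati equations}, arXiv:2111.13003, 2021.

\bibitem{LR} P.~Lancaster and L.~Rodman, \emph{Algebraic Riccati Equations},
Clarendon Press, Oxford, 1995.

\bibitem{LCKL} T.~Li, E.~K.-W. Chu, Y.-C. Kuo, and W.-W. Lin, \emph{Solving
large-scale nonsymmetric algebraic Riccati equations by doubling},
SIAM J. Matrix Anal. Appl., 34 (2013), pp.~1129--1147.

\bibitem{LCLW} T.~Li, E.~K.-W. Chu, W.-W. Lin, and P.~C.-Y. Weng, \emph{Solving
large-scale continuous-time algebraic Riccati equations by doubling},
J. Comput. Appl. Math., 237 (2013), pp.~373--383.

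\bibitem{LX} W.-W. Lin and S.-F. Xu, \emph{Convergence analysis of
structure-preserving doubling algorithms for Riccati-type matrix equations},
SIAM J. Matrix Anal. Appl., 28 (2006), pp.~26--39.

\bibitem{NP} G.~T. Nguyen and F.~Poloni, \emph{Componentwise accurate fluid
queue computations using doubling algorithms}, Numer. Math., 130 (2015),
pp.~763--792.

\bibitem{Pol} F.~Poloni, \emph{Iterative and doubling algorithms for
Riccati-type matrix equations: a comparative introduction}, arXiv:2005.08903,
2020.

\bibitem{Red} R.~M. Redheffer, \emph{On a certain linear fractional
transformation}, J. Math. and Phys., 39 (1960), pp.~269--286.

\bibitem{Sun} J.-G. Sun, \emph{Perturbation theory for algebraic Riccati
equations}, SIAM J. Matrix Anal. Appl., 19 (1998), pp.~39--65.
\end{thebibliography}

\end{document}
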